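# The Edge of Stability as a Broken Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with learning rate $\eta$ is observed to hold the largest Hessian eigenvalue, the sharpness, at $2/\eta$. Existing theory gives one-sided bounds, or approximations for small oscillations and low-dimensional models. We prove exact, two-sided laws for oscillations that are not small. On a convex loss that is even about its minimizer, gradient descent climbs Litman's edge coupling at every learning rate. The sharpness tends to $2/\eta$ precisely when the critical point it reaches is degenerate, and we identify two causes of degeneracy.

The first is a continuous symmetry that the oscillation breaks. Consider interpolating pseudo-Huber regression with at least two outputs. On any data, at any learning rate and from almost every initialization, the sharpness converges to $\min\{\lambda_*,2/\eta\}$, where $\lambda_*$ is the sharpness at the minimizer. Infinitely wide networks of any depth obey the same law in the tangent-kernel regime.

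The second cause acts when the loss has no continuous symmetry. In high-dimensional regression with one output and Gaussian inputs, a symmetry between replicas of the trajectory pins the upper edge of the bulk Hessian spectrum at $2/\eta$, over an explicit interval of learning rates. The lower bound holds for a number of steps linear in the dimension. The upper bound needs only a vanishing perturbation, and none when samples are plentiful and the initialization is not too distant.

## 1 Introduction

**The Edge of Stability.** Cohen et al. (2021) found that under full-batch gradient descent, $w_{k+1}=w_k-\eta\nabla L(w_k)$, the sharpness $\lambda_{\max}(\nabla^2L(w_k))$ rises to $2/\eta$ and stays there while the iterates oscillate. Linear stability suggests why it should not settle higher. It does not explain why the dynamics should stop at the boundary of the stable region.

**Prior work.** Self-stabilization (Damian et al., 2023) and central flows (Cohen et al., 2025; Berthier, 2026) describe the edge through an expansion in the size of the oscillation. Limiting sharpness close to $2/\eta$ has been proved in low-dimensional models (Ahn et al., 2023; Gan, 2026). Period-two orbits are understood for even subquadratic losses in one dimension (Ma et al., 2022) and near their birth (Chen and Bruna, 2023; Mulayoff and Stich, 2026; MacDonald and Vidal, 2026). Itin (2026) identifies an effective step size that is exactly critical on symmetric orbits.

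Our starting point is Litman (2026). He introduced the *edge coupling*
$$\mathcal A_\eta(x,y)=L(x)+L(y)-\frac{\|x-y\|^2}{2\eta},$$
whose critical points are the fixed points and period-two orbits of gradient descent. He showed that, under persistent bounded oscillation, the curvature averaged along the steps is forced to $2/\eta$. This bounds the sharpness from below at some point inside a step. It gives no upper bound, and no information at the iterates. Regis and Chewi (2026) later modeled the dynamics as continuous-time descent–ascent on $\mathcal A_\eta$.

**Broken symmetry.** An example shows what is missing. Let $L(w)=\sqrt{1+\|w\|^2}$ and $\eta>2$. Almost every trajectory approaches an orbit $\pm a$ with $\sqrt{1+\|a\|^2}=\eta/2$, and the step-averaged curvature tends to $2/\eta$. In one dimension, however, the sharpness tends to $(2/\eta)^3$, far below the threshold. In two or more dimensions it tends to exactly $2/\eta$.

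The difference is that the orbit can now be rotated. The rotation is a zero mode of the edge coupling, of the kind that accompanies any broken continuous symmetry (Goldstone, 1961). Such a zero mode is an eigenvector of $\nabla^2L$ with eigenvalue $2/\eta$.

**Contributions.** Section 2 shows that for even convex losses the edge coupling is a Lyapunov function at every learning rate. Section 3 derives the exact limit of the sharpness in the presence of a continuous symmetry, and applies it to regression and wide networks. To our knowledge, no earlier result determines the limiting sharpness for arbitrary data at all learning rates.

Section 4 treats a high-dimensional model with no continuous symmetry, and Section 5 gives the mechanisms behind it. There the Edge of Stability is the marginal stability familiar from glasses (Cugliandolo and Kurchan, 1993). The closest rigorous results are those of Sellke (2024) and Huang and Sellke (2025), on Langevin dynamics for spherical spin glasses over dimension-free times. We take from the latter the idea of comparing correlated replicas.

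## 2 Gradient Descent Climbs the Edge Coupling

Suppose $L:\mathbb R^d\to\mathbb R$ is even about $\bar w$, meaning $L(\bar w+a)=L(\bar w-a)$. This holds for every linear or kernel model with an even loss whose labels can be interpolated. Define
$$a_k=(-1)^k(w_k-\bar w),\qquad \Phi(a)=\tfrac12\mathcal A_\eta(\bar w-a,\bar w+a)=L(\bar w+a)-\frac{\|a\|^2}{\eta}.$$

**Theorem 2.1 (Ascent at every learning rate).** *Let $L$ be differentiable, convex and even about $\bar w$. For every $\eta>0$, we have $a_{k+1}=a_k+\eta\nabla\Phi(a_k)$ and*
$$\Phi(a_{k+1})-\Phi(a_k)=L(\bar w+a_{k+1})-L(\bar w+a_k)-\langle\nabla L(\bar w+a_k),a_{k+1}-a_k\rangle\ge0. \tag{1}$$

*Proof sketch.* The update reads $a_{k+1}+a_k=\eta\nabla L(\bar w+a_k)$. Pair it with $a_{k+1}-a_k$. See Appendix A.

Call $L$ *admissible* if it is real analytic and even about $\bar w$, with bounded gradient and everywhere positive definite Hessian.

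**Theorem 2.2 (The limiting orbit).** *Let $L$ be admissible and $\eta>0$.*

*(i) From every initialization, $a_k$ converges to a critical point $a_\infty$ of $\Phi$. The midpoints of consecutive iterates converge to $\bar w$, and their excess losses are summable.*

*(ii) From almost every initialization, $\nabla^2L(\bar w+a_\infty)\preceq(2/\eta)I$.*

*Proof sketch.* Combine (1) with Łojasiewicz's convergence theorem and a saddle-avoidance argument as in Lee et al. (2016). See Appendix A.

By evenness, $\nabla^2L(w_k)=\nabla^2\Phi(a_k)+(2/\eta)I$. So for almost every initialization, the sharpness tends to $2/\eta$ if and only if $\nabla^2\Phi(a_\infty)$ is singular.

## 3 Why the Sharpness Is Exactly $2/\eta$

Write $\lambda_*=\lambda_{\max}(\nabla^2L(\bar w))$. When $\eta>2/\lambda_*$, the limit $a_\infty$ is almost never zero, so the oscillation must select a direction.

**Theorem 3.1 (Exact pinning).** *Let $L$ be admissible. Suppose $L(\bar w+Qa)=L(\bar w+a)$ for all $Q$ in a closed connected group $\mathcal G\subset SO(d)$ that fixes no nonzero vector. For every $\eta>2/\lambda_*$ and almost every $w_0$,*
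$$\lambda_{\max}\big(\nabla^2L(w_k)\big)\longrightarrow\frac2\eta .$$
*The number of eigenvalues that converge to $2/\eta$ is at least the dimension of the orbit $\mathcal Ga_\infty$.*

*Proof sketch.* Each generator $J$ of $\mathcal G$ satisfies $\nabla^2L(\bar w+a)Ja=J\nabla L(\bar w+a)$, an identity of the type used by Kunin et al. (2021). At $a_\infty$ the right side is $(2/\eta)Ja_\infty$. See Appendix A.

For the rest of this section, $\ell(r)=\sqrt{1+\|r\|^2}-1$ is the pseudo-Huber loss on $\mathbb R^m$, with $m\ge2$.

**Corollary 3.2 (Regression).** *Let $L(W)=\frac1n\sum_i\ell(W^\top x_i-y_i)$, for any data that some $W$ interpolates. Put $\lambda_*=\lambda_{\max}(\frac1n\sum_ix_ix_i^\top)$. For every $\eta>0$ and almost every $W_0$,*
$$\lambda_{\max}\big(\nabla^2L(W_k)\big)\longrightarrow\min\{\lambda_*,\,2/\eta\}.$$
*If $\eta>2/\lambda_*$, at least $m-1$ eigenvalues converge to $2/\eta$.*

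*Proof sketch.* The group $SO(m)$ rotates all residuals at once, whatever the data. See Appendix A.

Now let $f(x;w)\in\mathbb R^m$ be a randomly initialized network, and let $L(w)=\frac1n\sum_i\ell(f(x_i;w)-y_i)$ with arbitrary labels. We use three properties of the infinite-width limit.

- **(W1)** The initial outputs converge in law to a nondegenerate Gaussian.
- **(W2)** The initial tangent kernel converges in probability to $\Theta\otimes I_m$, with $\Theta\succ0$.
- **(W3)** On each ball of fixed radius about $w_0$, the Hessians of the outputs tend to zero uniformly in operator norm, in probability.

These hold for fully connected tanh networks of any depth in the tangent-kernel parametrization, whenever the two limiting kernels are nonsingular on the data. See Jacot et al. (2018) for (W1) and (W2), and Liu et al. (2020) for (W3).

**Corollary 3.3 (Wide networks).** *Assume (W1)–(W3) and put $\lambda_*=\lambda_{\max}(\Theta)/n$. For all $\eta,\delta>0$,*
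$$\lim_{k\to\infty}\ \limsup_{\mathrm{width}\to\infty}\ \mathbb P\Big(\big|\lambda_{\max}(\nabla^2L(w_k))-\min\{\lambda_*,2/\eta\}\big|\ge\delta\Big)=0.$$

*Proof sketch.* Steps are bounded at any learning rate, so the network follows its linearization. See Appendix A.

## 4 The Hidden Symmetry of High Dimension

With one output there is nothing to rotate, and the one-dimensional example shows that pinning can fail. We now show that high dimension restores it.

**The model.** Let $X\in\mathbb R^{n\times d}$ have independent $N(0,1)$ entries, with $d/n\to\gamma\in(0,\infty)$. Fix $\kappa\ge0$ and put $K=XX^\top/n+\kappa I$. On $\mathbb R^n$ write
$$\langle v\rangle=\frac1n\sum_iv_i,\qquad \langle v,v'\rangle_n=\langle vv'\rangle,\qquad \|v\|_n^2=\langle v^2\rangle.$$
Products and scalar functions act entrywise.

Let $\ell:\mathbb R\to\mathbb R$ be even and $C^3$, and suppose that for some constant $B$,
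$$\ell(0)=0,\qquad 0<\ell''\le\ell''(0)=1,\qquad|\ell'|\le B,\qquad|\ell'''|\le B\ell''.$$
Both $\log\cosh$ and the scalar pseudo-Huber loss qualify. The residuals evolve by
$$r_0=Xu-y,\qquad r_{k+1}=r_k-\eta K\big(\ell'(r_k)+\sigma\xi_k\big), \tag{2}$$
with independent $\xi_k\sim N(0,I_n)$. The vectors $u$ and $y$ are deterministic, with $\|u\|,\|y\|_n\le B$. To ensure interpolation, we require $y=0$ if $\kappa=0$ and $\gamma\le1$.

Put $D_k=\ell''(r_k)$, viewed also as a diagonal matrix, and $H_k=K^{1/2}D_kK^{1/2}$. Let $N_k(\mu)$ be the number of eigenvalues of $H_k$ above $\mu$.

For $\kappa=\sigma=0$, (2) is gradient descent on $\frac1n\sum_i\ell(x_i^\top(w-w^*)-y_i)$ from $w_0=w^*+u$. In that case $H_k$ has the same nonzero eigenvalues as the Hessian at $w_k$.

We assume
$$\kappa+\gamma+\sqrt\gamma<\frac2\eta<\kappa+(1+\sqrt\gamma)^2. \tag{3}$$
The right side is the limiting sharpness of the minimizer. For $\kappa=0$, (3) says $\eta_c<\eta<(1+\gamma^{-1/2})\eta_c$, where $\eta_c$ is the classical stability threshold.

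**Theorem 4.1 (Pinning of the spectral edge).** *Assume (3) and let $\delta>0$. There are $c,C>0$ such that the following holds for all large $n$, all $\sigma\in[0,c]$ and all $T\le cn$.*

*(i) The spectrum reaches the threshold:*
$$\mathbb E\,\#\{k<T:\ N_k(2/\eta-\delta)<3cn\}\le C(1+\sigma^2T).$$

*(ii) If $\sigma>0$, its bulk does not pass the threshold:*
$$\mathbb E\,\#\{k<T:\ N_k(2/\eta+\delta)>2k+1\}\le C(1+\sigma^2T)\log^6(1/\sigma).$$

*Proof sketch.* By ascent, most iterates are approximate critical points of the edge coupling. Section 5 shows that such points are not strictly stable, and that noise removes those with many unstable directions. See Appendix D.

At each remaining step, the $j$-th largest eigenvalue lies within $\delta$ of $2/\eta$ for all $2k+2\le j\le3cn$. The noise can be negligible: with $\sigma=n^{-100}$ and $\log^7n\le T\le cn$, the expected fraction of exceptional steps tends to zero. For unperturbed gradient descent, part (i) leaves only $O(1)$ exceptional steps among the first $cn$.

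When $n/d$ is a large constant, the noise can also be removed from the upper bound.

**Theorem 4.2 (Pinning without noise).** *Let $\eta>2$, $\kappa=\sigma=0$ and $y=0$. Let $u\sim N(0,R^2I_d/d)$ be independent of $X$, where $\mathbb E\,\ell(Rg)>R^2/\eta$ for $g\sim N(0,1)$. There is $\gamma_0(\ell,\eta)>0$ such that, if $\gamma<\gamma_0$, then (3) holds and for every $\delta>0$,*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\frac1T\,\mathbb E\,\#\{k<T:\ N_k(2/\eta+\delta)>2k+1\}=0.$$

The condition on $R$ says that $\Phi$ starts above its value at the minimizer. It holds for all small $R>0$.

*Proof sketch.* The normalized trace of the Jacobian of $T$ steps has bounded mean, and it is supermultiplicative in time. Theorem 4.1(i) excludes stretches of contraction, so there can be few stretches of expansion. See Appendix D.

*Remark on single-output networks.* Let $K'_{ij}=\gamma\,\vartheta(\cos\angle(x_i,x_j))/\vartheta'(0)$ be a kernel, with $\vartheta$ odd, $C^3$ near zero, and $\vartheta(1)\ge\vartheta'(0)>0$. Up to scale, tangent kernels of bias-free tanh networks on normalized inputs have this form.

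The off-diagonal cubic remainders are uniformly $O((\log n/n)^{3/2})$ with high probability. Hence $\|K'-K\|\to0$ in probability for $\kappa=\gamma(\vartheta(1)/\vartheta'(0)-1)$, as in El Karoui (2010). For fixed $T$ and $\sigma$, induction on $k$ shows that the two Hessians differ by $o(\sqrt n)$ in Frobenius norm. Theorem 4.1 therefore carries over to $K'$ for fixed $T$ and $\sigma$, with $2k+1$ replaced by $\epsilon n$ for any fixed $\epsilon>0$.

## 5 Mechanisms at the Edge

Put $\lambda=2/\eta$, $X^*=X^\top/n$, $z_k=(-1)^kr_k$ and $p_k=\ell'(z_k)$. Define functions $\omega$ and $\phi$ by
$$\omega(\ell'(z))=\ell''(z),\qquad \phi\big(\lambda z-\kappa\ell'(z)\big)=\ell'(z).$$
The function $\omega$ is $B$-Lipschitz, and we extend it to an even $B$-Lipschitz map $\mathbb R\to[0,1]$. The function $\phi$ is odd, bounded and Lipschitz. In this notation $D_k=\omega(p_k)$, and criticality of $\Phi$ reads $p=\phi(XX^*p)$.

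**A scalar test for the edge.** For $\mu>\kappa+\gamma+\sqrt\gamma$ and $D\in[0,1]^n$, let
$$\Lambda_\mu(D)=\min_{\gamma\le s\le\gamma+\sqrt\gamma}\left\{\frac\gamma s+\Big\langle\frac{D}{\mu-(\kappa+s)D}\Big\rangle\right\}.$$

**Proposition 5.1 (Locating the edge).** *Let $\kappa+\gamma+\sqrt\gamma<\mu<\mu'$. There are $\epsilon,c>0$ such that, for large $n$ and each $k\le cn$, the following hold with probability at least $1-e^{-cn}$.*

*(a) If $\Lambda_{\mu'}(D_k)\le1-\epsilon$, then $N_k(\mu')\le2k+1$.*

*(b) If $\Lambda_{\mu'}(D_k)>1-\epsilon$, then $N_k(\mu)\ge3cn$.*

*Proof sketch.* Up to rank $2k+1$, the matrix $X$ is independent of $D_k$. See Appendix B.

**Strictly stable orbits cannot be found.** By an *algorithm* we mean any measurable, possibly randomized procedure that is given $Xu$ and multiplies adaptively chosen vectors by $XX^*$. It has no other access to $X$.

**Theorem 5.2 (Marginality).** *Assume (3) and let $\epsilon>0$. There is $c>0$ such that, for large $n$, the output $p\in[-B,B]^n$ of any algorithm using at most $cn$ products satisfies*
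$$\mathbb P\Big(\|p-\phi(XX^*p)\|_n\le c\ \text{ and }\ \Lambda_\lambda(\omega(p))\le1-\epsilon\Big)\le e^{-cn}.$$

*Proof sketch.* We reduce a run of the algorithm to the law of one row. We then build three exchangeable replicas of that row, whose mutual distance can be varied continuously. The difference of two nearby replicas plays the role of $Ja$ in Theorem 3.1. See Appendix C.

**Escape above the threshold.**

**Proposition 5.3 (Escape).** *Let $\delta,c_0,C_0>0$. There are $C_1,\epsilon,\sigma_0>0$ such that the following holds for large $n$ and $0<\sigma\le\sigma_0$, with $\tau=\lceil C_1\log(1/\sigma)\rceil$. Condition on $X$ and $r_k$, and suppose $\|K\|\le C_0$ and $N_k(\lambda+\delta)\ge c_0n$. Then with probability at least $1/2$,*
$$\sum_{t=k}^{k+\tau-1}\|p_{t+1}-p_t\|_n^2>\epsilon\tau^{-5}.$$

*Proof sketch.* We couple two trajectories, as in Jin et al. (2017). The Hessian has no dimension-free Lipschitz constant, so we use the pigeonhole principle to choose two that nearly agree on the rows where the curvature changes. See Appendix D.

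## 6 Conclusion

For even convex losses, the Edge of Stability amounts to degeneracy of the critical point of the edge coupling that gradient descent reaches. A continuous symmetry forces this degeneracy in finite dimension, and the symmetry between replicas forces it in high dimension. Neither mechanism needs a small oscillation or a third derivative at the minimizer.

**Limitations and future directions.** Our networks are in the tangent-kernel regime, with the width sent to infinity first, so the results do not cover feature learning. Theorems 4.1 and 4.2 allow up to $2k+1$ outliers, and so do not bound the single largest eigenvalue from above. Theorem 2.2 gives that bound for analytic losses, but only as $k\to\infty$ at fixed $n$. Joining these two time scales remains open. So does removing the noise on the whole interval (3).

## Appendix A. Proofs for Sections 2 and 3

Translate so that $\bar w=0$.

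**Proof of Theorem 2.1.** Since $\nabla L$ is odd,
$$a_{k+1}=\eta\nabla L(a_k)-a_k=a_k+\eta\nabla\Phi(a_k).$$
Hence
$$\|a_{k+1}\|^2-\|a_k\|^2=\langle a_{k+1}+a_k,\,a_{k+1}-a_k\rangle=\eta\langle\nabla L(a_k),\,a_{k+1}-a_k\rangle.$$
This gives the identity in (1), and convexity gives its sign. ∎

**Proof of Theorem 2.2.** (i) Since $L$ is Lipschitz, $\Phi\to-\infty$ at infinity. By (1), the $a_k$ stay in a ball, on which $\nabla^2L\succeq\mu I$ for some $\mu>0$. Thus
$$\Phi(a_{k+1})-\Phi(a_k)\ge\frac\mu2\|a_{k+1}-a_k\|^2=\frac{\mu\eta}2\|\nabla\Phi(a_k)\|\,\|a_{k+1}-a_k\|.$$
For analytic $\Phi$, a bounded sequence satisfying these inequalities converges (Absil et al., 2005, Theorem 3.2). The limit is critical because $\eta\nabla\Phi(a_k)=a_{k+1}-a_k$.

The midpoint of $w_k$ and $w_{k+1}$ is $\pm(a_{k+1}-a_k)/2$. These vectors are square summable and $\nabla L(0)=0$, so the excess losses are summable.

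(ii) Let $\mathcal T(a)=\eta\nabla L(a)-a$. The map $\mathcal T$ is onto by Brouwer's theorem, because $\nabla L$ is bounded. By Sard's theorem, the analytic function $\det D\mathcal T$ is not identically zero. So $\mathcal T$ is a local diffeomorphism off a null set, and preimages of null sets are null.

Call a critical point $a^*$ of $\Phi$ unstable if the symmetric matrix $A=D\mathcal T(a^*)$ has an eigenvalue above $1$. Let $P$ project onto the eigenspaces of such eigenvalues, and choose $\epsilon>0$ so that all of them are at least $1+5\epsilon$. The other eigenvalues lie in $(-1,1]$.

Take a closed ball $U$ about $a^*$ on which $\mathcal T-A$ is $\epsilon$-Lipschitz. Let $\Delta$ be the difference of two points of $U$, and $\Delta'$ the difference of their images. If $\|P\Delta\|\ge\|(I-P)\Delta\|$, then
$$\|P\Delta'\|\ge(1+3\epsilon)\|P\Delta\|,\qquad\|(I-P)\Delta'\|\le(1+2\epsilon)\|P\Delta\|.$$
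So this cone of differences is preserved and expanded. The closed set of points whose forward orbit stays in $U$ therefore meets each translate of $\operatorname{ran}P$ at most once, and is null.

The interiors of countably many such balls cover all unstable critical points. A trajectory converging to one of them starts in an iterated preimage of one of these null sets. ∎

**Proof of Theorem 3.1.** For almost every $w_0$, Theorem 2.2 gives $\nabla^2L(w_k)\to\nabla^2L(a_\infty)\preceq(2/\eta)I$. Since $\lambda_*>2/\eta$, we have $a_\infty\ne0$.

For $J$ in the Lie algebra of $\mathcal G$, differentiate $\nabla L(e^{tJ}a)=e^{tJ}\nabla L(a)$ at $t=0$. Criticality of $a_\infty$ gives
$$\nabla^2L(a_\infty)Ja_\infty=J\nabla L(a_\infty)=\frac2\eta Ja_\infty. \tag{4}$$
The vectors $Ja_\infty$ form the tangent space of the orbit. They cannot all vanish, since the connected group $\mathcal G$ would then fix $a_\infty$. ∎

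**Proof of Corollary 3.2.** Components of $W$ orthogonal to the data neither move nor affect the loss, so we may assume that the $x_i$ span the input space. If $\bar W$ interpolates, then $L(\bar W+A)=\frac1n\sum_i\ell(A^\top x_i)$. This loss is admissible and invariant under $A\mapsto AQ$ for $Q\in SO(m)$. Every nonzero orbit has dimension at least $m-1$, so Theorem 3.1 settles the case $\eta>2/\lambda_*$.

Now let $\eta\le2/\lambda_*$. If $a_\infty=0$, the limit is $\lambda_*$. Otherwise (4) makes $2/\eta$ an eigenvalue of the limiting Hessian. But $\nabla^2\ell\preceq I$ gives $\nabla^2L\preceq\lambda_*I$ everywhere, so the limit is $\lambda_*=2/\eta$. ∎

**Proof of Corollary 3.3.** Fix $k$. By (W2), (W3) and $\|\nabla\ell\|\le1$, the first $k$ iterates stay in a ball of width-independent radius about $w_0$, with probability tending to one. On this ball the Jacobian of the outputs changes by $o(1)$. The residuals therefore satisfy, in probability,
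$$r_{j+1}=r_j-\frac\eta n(\Theta\otimes I_m)\nabla\ell(r_j)+o(1),\qquad j<k,$$
where $\nabla\ell$ acts on each sample. By (W3), the Hessian differs from its Gauss–Newton part by $o(1)$.

So the sharpness at step $k$ converges in law to that of the linear model whose features are the rows of $\Theta^{1/2}$. This model interpolates any labels, and by (W1) its initialization has a density. Apply Corollary 3.2 and the portmanteau theorem. ∎

## Appendix B. From Residuals to the Hessian Spectrum

Constants $c,C$ may change from line to line, and do not depend on $n$, $\sigma$ or $T$. Operator norms use the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|_n$ on $\mathbb R^n$, so that $X^*$ is the adjoint of $X$.

Let $\mathcal E$ be the event that $\|X\|\le2+\sqrt\gamma$ and, if $\gamma>1$, that $XX^*\succeq\frac12(\sqrt\gamma-1)^2I$. The standard bounds on extreme singular values give $\mathbb P(\mathcal E)\ge1-e^{-cn}$.

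After changing the signs of the $\xi_k$, (2) becomes
$$z_{k+1}=\eta K(p_k+\sigma\xi_k)-z_k.$$
Write $z_k=K^{1/2}a_k$, where $a_0$ has least norm and $a_{k+1}=\eta K^{1/2}(p_k+\sigma\xi_k)-a_k$. On $\mathcal E$ we have $\|a_0\|_n\le\|u\|+C\|y\|_n\le C$.

**Lemma B.1.** *For $X\in\mathcal E$,*
$$\sum_{k<T}\mathbb E\big[\|p_{k+1}-p_k\|_n^2\,\big|\,X\big]\le C(1+\sigma^2T), \tag{5}$$
$$\|p_k-\phi(XX^*p_k)\|_n\le C\big(\|p_{k+1}-p_k\|_n+\sigma\|\xi_k\|_n\big). \tag{6}$$

*Proof.* The function $\Phi(a)=\langle\ell(K^{1/2}a)\rangle-\|a\|_n^2/\eta$ is at most $C$, and $\Phi(a_0)\ge-C$. As in Theorem 2.1,
$$\Phi(a_{k+1})-\Phi(a_k)=\big\langle\ell(z_{k+1})-\ell(z_k)-p_k(z_{k+1}-z_k)\big\rangle-\sigma\langle\xi_k,z_{k+1}-z_k\rangle_n .$$
The first term is at least $\frac12\|p_{k+1}-p_k\|_n^2$, because $0\le\ell''\le1$. The second has conditional mean $-\eta\sigma^2\operatorname{tr}K/n$. Summing gives (5).

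Put $\bar z=(z_k+z_{k+1})/2$. Then $XX^*p_k=\lambda\bar z-\kappa p_k-\sigma K\xi_k$, and $\ell'(\bar z)$ lies entrywise between $p_k$ and $p_{k+1}$. Now (6) follows from $\phi(\lambda\bar z-\kappa\ell'(\bar z))=\ell'(\bar z)$ and the Lipschitz bound on $\phi$. ∎

The next lemma is a form of Gaussian conditioning (compare Bolthausen, 2014).

**Lemma B.2.** *Consider an algorithm that uses $M-1$ products, with $M<\min(n,d)$. There exist a filtration $(\mathcal F_j)_{j=0}^M$, orthonormal vectors $e_1,\dots,e_M\in\mathbb R^d$, and vectors $f_j,g_j,q_j\in\mathbb R^n$ with the following properties.*

*(a) We have $f_1=0$, and $f_2,\dots,f_M$ are orthonormal. Every query lies in their span, and $X^*f_j\in\operatorname{span}(e_1,\dots,e_j)$. The output is $\mathcal F_M$-measurable.*

*(b) The vector $f_j$ is $\mathcal F_{j-1}$-measurable. The vector $g_j\sim N(0,I_n)$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$.*

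*(c) We have $Xe_j=g_j+\sqrt\gamma f_j+q_j$. For each $\theta>0$ there is $c>0$ such that, if $M\le cn$ and $n$ is large, then with probability at least $1-e^{-cn}$ we have $\|\sum_jv_jq_j\|_n\le\theta\|v\|$ for all $v\in\mathbb R^M$.*

*(d) $X$ differs by rank at most $2M-1$ from a standard Gaussian matrix independent of $\mathcal F_M$.*

*Proof.* Let $\mathcal F_0$ contain the algorithm's randomness. Take a unit vector $e_1$ whose span contains $u$, and reveal $g_1=Xe_1$.

For $j\ge2$, obtain $f_j$ by orthonormalizing the next query against the earlier $f_i$. If the query is already in their span, choose any new direction. Reveal $X^*f_j$, and write its component orthogonal to $e_1,\dots,e_{j-1}$ as $b_je_j$ with $b_j>0$. Then reveal $Xe_j$. These data determine the answer to the query.

By induction, the compression of $X$ to the orthogonal complements of the directions already used is conditionally standard Gaussian. Resampling the rest of $X$ gives (d). It also follows that $nb_j^2\sim\chi^2_{d-j+1}$.

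Let $\Pi_j$ project onto $\operatorname{span}(f_2,\dots,f_j)$. Then $\Pi_jXe_j=b_jf_j$, while $(I-\Pi_j)Xe_j$ is conditionally standard Gaussian in $\ker\Pi_j$. Complete the latter to $g_j$ by adding an independent standard Gaussian in $\operatorname{ran}\Pi_j$, and include $g_j$ in $\mathcal F_j$. This gives (a) and (b), with
$$q_j=(b_j-\sqrt\gamma)f_j-\Pi_jg_j.$$

The numbers $\langle f_i,g_j\rangle_n$ for $2\le i\le j$ are independent $N(0,1/n)$. Their triangular matrix has expected norm at most $2\sqrt{M/n}$. Gaussian concentration for this norm and for the $b_j$ gives (c). ∎

**Proof of Proposition 5.1.** Put $\widetilde D=D/(\mu-\kappa D)$. The matrix $D^{1/2}KD^{1/2}-\mu I$ is congruent to $\widetilde D^{1/2}XX^*\widetilde D^{1/2}-I$. So $N_k(\mu)$ counts the eigenvalues of $X^*\widetilde D_kX$ above $1$.

The vector $D_k$ is computed with $k$ products. By Lemma B.2(d), we may treat $D=D_k$ as deterministic, at the cost of changing the count by at most $2k+1$.

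We first choose $\epsilon$. Suppose $\Lambda_{\mu'}(D)>1-\epsilon$ with $\epsilon\le1/(2+2\sqrt\gamma)$. Testing $s=\gamma+\sqrt\gamma$ shows that $\langle D\rangle$ is bounded below by a positive constant. Also $\Lambda_\mu-\Lambda_{\mu'}\ge(\mu'-\mu)\langle D\rangle/\mu'^2$. Hence, for small $\epsilon$,
$$\Lambda_{\mu'}(D)>1-\epsilon\quad\Longrightarrow\quad\Lambda_\mu(D)\ge1+\epsilon. \tag{7}$$

(a) Define $\widetilde D$ using $\mu'$. Then
$$\lambda_{\max}(X^*\widetilde DX)=\max_{\|v\|=1,\ q\in\mathbb R^n}\big\{2\langle q,Xv\rangle_n-\langle q^2/\widetilde D\rangle\big\}.$$
Let $g\in\mathbb R^n$ and $h\in\mathbb R^d$ be independent standard Gaussians. The increment variances of $g^\top q+\|q\|h^\top v$ exceed those of $q^\top Xv$ by
$$(\|q\|-\|q'\|)^2+2(\|q\|\|q'\|-q^\top q')(1-v^\top v')\ge0,$$
where the norms are Euclidean. By the Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007, Section 2.2), the former process gives the larger expected maximum.

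Use $2\|q\|_n\|h\|/\sqrt n\le s\|q\|_n^2+\|h\|^2/(ns)$ and maximize over $q$. At the minimizing $s$ we get
$$\mathbb E\lambda_{\max}(X^*\widetilde DX)\le\frac d{ns}+\Big\langle\frac{\widetilde D}{1-s\widetilde D}\Big\rangle=\Lambda_{\mu'}(D)+o(1).$$
The square root of $\lambda_{\max}$ is $C/\sqrt n$-Lipschitz in the entries of $X$. Gaussian concentration proves (a).

(b) Define $\widetilde D$ using $\mu$. Let $x_1,\dots,x_d$ be the eigenvalues of $X^*\widetilde DX$, and put
$$Z=\frac1d\sum_j\min\{(\sqrt{x_j}-1)_+,1\}.$$
This is $C/n$-Lipschitz in the entries of $X$. By concentration and (7), it suffices to bound $\mathbb EZ$ below by a positive constant, uniformly over large $n$ and all $D$ with $\Lambda_\mu(D)\ge1+\epsilon$.

Suppose instead that $\mathbb EZ\to0$ along a sequence. Pass to a subsequence on which the empirical law of $\widetilde D$ converges to some $\nu$. By the Marchenko–Pastur theorem (Silverstein and Bai, 1995), the spectral law of $X^*\widetilde DX$ converges to a law $\pi$. Its transform $\chi(\zeta)=\gamma\int(\zeta-x)^{-1}d\pi(x)$ satisfies
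$$\zeta=\frac\gamma\chi+\int\frac{t}{1-\chi t}\,d\nu(t),\qquad\operatorname{Im}\zeta>0. \tag{8}$$
Since $\mathbb EZ\to0$, the law $\pi$ is supported in $[0,1]$.

Taking imaginary parts in (8) gives $\int t^2|1-\chi t|^{-2}d\nu<\gamma/|\chi|^2$. By Cauchy–Schwarz and (8), $|\chi|\le(\gamma+\sqrt\gamma)/|\zeta|$.

Let $\zeta$ tend to a real $x>1$, and then let $x\downarrow1$. Since $\chi(x)\ge\gamma/x$, the value $\chi$ tends to some $s\in[\gamma,\gamma+\sqrt\gamma]$. The denominators in (8) stay away from zero, because $t\le1/(\mu-\kappa)$. Hence $\gamma/s+\int t(1-st)^{-1}d\nu=1$, which contradicts $\Lambda_\mu(D)\ge1+\epsilon$. ∎

## Appendix C. Three Replicas

This appendix proves Theorem 5.2. Let $\theta>0$ be small in terms of $\epsilon$, and let $c\le\theta$ be small in terms of $\theta$. The constants $C$ below do not depend on $\theta$.

**Step 1: fixing the coefficients.** Make the output $p$ the last query and apply Lemma B.2. Write
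$$X^*p=\sum_j\alpha_je_j,\qquad p=\sum_j\beta_jf_j\quad(\beta_1=0),\qquad Y=\sum_j\alpha_j(g_j+\sqrt\gamma f_j).$$
Let $\mathcal B$ be the intersection of three events: the one in the theorem, $\mathcal E$, and the one in Lemma B.2(c).

On $\mathcal B$ we have $\|\alpha\|,\|\beta\|\le C$ and $\|XX^*p-Y\|_n\le C\theta$. Also $\alpha_j=\langle p,Xe_j\rangle_n$, and the map $v\mapsto\sum_jv_jg_j$ has norm at most $C$.

Let $s$ attain the minimum in $\Lambda_\lambda(\omega(p))$, and put
$$\psi=\frac{\omega}{\lambda-(\kappa+s)\omega}.$$
By (3), $\psi$ is even and $C$-Lipschitz. It follows that on $\mathcal B$,
$$\Big\|\phi(Y)-\sum_j\beta_jf_j\Big\|_n\le C\theta, \tag{9}$$
$$\sum_j\big(\langle\phi(Y),g_j\rangle_n+\sqrt\gamma\beta_j-\alpha_j\big)^2\le C\theta^2, \tag{10}$$
$$\gamma/s+\langle\psi(\phi(Y))\rangle\le1-\epsilon+C\theta. \tag{11}$$

These bounds persist when $(\alpha,\beta,s)$ is rounded to a $\theta$-net. For small $c$, the net has at most $(C/\theta)^{2M+1}\le e^{\theta^2n/2}$ points.

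It suffices to prove $\mathbb P(\mathcal B)<e^{-\theta^2n/2}$, so suppose otherwise. Then for some *deterministic* $(\alpha,\beta,s)$, the bounds (9)–(11) hold with probability at least $e^{-\theta^2n}$. Let $\mathbb Q$ be $\mathbb P$ conditioned on these bounds. Its relative entropy with respect to $\mathbb P$ is at most $\theta^2n$.

**Step 2: reduction to one row.** We use the following inequality of Talagrand (1996). If $g$ has law $\nu$, the coordinatewise conditional quantile map sends $g$ to some $\tilde g\sim N(0,I_n)$ with
$$\mathbb E\|g-\tilde g\|^2\le2\,\mathrm{KL}\big(\nu\,\|\,N(0,I_n)\big).$$

Apply this to the $\mathbb Q$-law of $g_j$ given $\mathcal F_{j-1}$. Under $\mathbb Q$, the resulting $\tilde g_j$ is standard Gaussian, $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. The chain rule for relative entropy gives
$$\sum_j\mathbb E_{\mathbb Q}\|g_j-\tilde g_j\|_n^2\le2\theta^2. \tag{12}$$

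Choose independently a uniform row $i$ and a uniform sign $\varsigma$. Define scalar random variables
$$\mathsf g_j=\varsigma\,\tilde g_j(i),\qquad\mathsf f_j=\varsigma f_j(i),\qquad\mathsf Y=\sum_j\alpha_j(\mathsf g_j+\sqrt\gamma\,\mathsf f_j).$$
Each $\mathsf g_j$ is $N(0,1)$ and independent of $(\mathsf g_{<j},\mathsf f_{\le j})$. The variables $\mathsf f_2,\dots,\mathsf f_M$ are centered and orthonormal in $L^2$.

We claim that (9)–(11) hold for $\mathsf Y,\mathsf g_j,\mathsf f_j$, with expectations in place of row averages. The sign has no effect, since $\phi$ is odd and $\psi$ is even. By (12) and Cauchy–Schwarz, replacing $g_j$ by $\tilde g_j$ changes $Y$ by at most $C\theta$ in $L^2$. This handles (9) and (11).

For (10), first take expectations inside the square, by Jensen's inequality. Next replace $g_j$ by $\tilde g_j$ in the inner products, using $|\phi|\le B$ and (12). Finally replace $Y$, using Bessel's inequality for the orthonormal $\mathsf g_j$. This proves the claim.

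If $\|\alpha\|<\sqrt\theta$, then $\|\mathsf Y\|_{L^2}\le C\sqrt\theta$, and (11) gives
$$\frac{(1+\sqrt\gamma)^2}{\lambda-\kappa}\le\frac\gamma s+\frac1{\lambda-\kappa-s}\le1-\epsilon+C\sqrt\theta.$$
This contradicts (3). So $\|\alpha\|\ge\sqrt\theta$.

**Step 3: the replicas.** Sample each $\mathsf f_j$ from its conditional law given the past. This represents it as $\mathsf f_j=\varphi_j(U_{\le j},\mathsf g_{<j})$, where the $\varphi_j$ are measurable and all the $U_j,\mathsf g_j$ are independent $N(0,1)$.

Fix $\rho\in[0,1]$. We construct replicas indexed by $\iota\in\{1,2,3\}$. Let $(\mathsf g_1^\iota)_\iota$ and the $(U_j^\iota)_\iota$ be independent Gaussian triples, each with standard marginals and pairwise correlation $\rho$.

Set $\mathsf f_j^\iota=\varphi_j(U^\iota_{\le j},\mathsf g^\iota_{<j})$. Let $(\mathsf g_j^\iota)_{j\ge2,\,\iota}$ be a centered Gaussian family, independent of those triples, with
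$$\mathbb E\,\mathsf g_j^\iota\mathsf g_l^{\iota'}=\mathbb E\,\mathsf f_j^\iota\mathsf f_l^{\iota'}\qquad(j,l\ge2). \tag{13}$$
This is a valid recursion in $j$. The right side is a Gram matrix, and its entries up to index $j$ involve only the $\mathsf g_l^\iota$ with $l<j$.

Induction on $j$ gives three facts.

- Each replica has the original law, and the three are exchangeable.
- The replicas coincide at $\rho=1$. They are independent at $\rho=0$, because the $\mathsf f_j$ are centered.
- The covariances are continuous in $\rho$. To see this, approximate $\varphi_j$ in $L^2$ by bounded continuous functions. The error is uniform in $\rho$, since the law of each replica is fixed.

Put
$$G^\iota=\sum_j\alpha_j\mathsf g_j^\iota,\qquad F^\iota=\sum_j\alpha_j\mathsf f_j^\iota,\qquad \mathsf Y^\iota=G^\iota+\sqrt\gamma F^\iota,\qquad P^\iota=\phi(\mathsf Y^\iota).$$
Write $\Delta$ for replica 1 minus replica 2. The distance $t=\|\Delta G\|_{L^2}$ varies continuously with $\rho$ and takes the values $0$ and $\sqrt2\|\alpha\|$. Choose $\rho$ so that $t=\sqrt\theta$.

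By (13), $\|\Delta F\|_{L^2}\le t$. Hence $\|P^\iota-P^{\iota'}\|_{L^2}\le Ct$ for all $\iota,\iota'$.

By exchangeability, $\Delta G$ is uncorrelated with every $\mathsf g_j^3$ and $U_j^3$. These variables are jointly Gaussian, so *$\Delta G$ is independent of replica 3*.

**Step 4: the zero mode.** Let $h_j=\mathbb E[\mathsf g_j^1\Delta G]$, so that $\|h\|\le t$. The conditional mean of $\Delta G$ given replica 1 is $\sum_jh_j\mathsf g_j^1$. By (13), $\mathbb E[\mathsf f_j^1\Delta F]=h_j$ for $j\ge2$. Using (9) and then (10),
$$\mathbb E[P^1\Delta\mathsf Y]=\sum_jh_j\big(\mathbb E[\phi(\mathsf Y)\mathsf g_j]+\sqrt\gamma\beta_j\big)+O(\theta t)=\mathbb E[G^1\Delta G]+O(\theta t).$$
Exchanging replicas 1 and 2 and adding gives
$$\mathbb E[\Delta P\,\Delta\mathsf Y]=t^2+O(\theta t). \tag{14}$$
This is the analogue of (4).

We have $\phi'=\omega(\phi)/(\lambda-\kappa\omega(\phi))$. By the mean value theorem, $\Delta P=x\,\Delta\mathsf Y$, where $x=\omega(\bar P)/(\lambda-\kappa\omega(\bar P))$ for some $\bar P$ between $P^1$ and $P^2$. By (3), $0<sx<1$. Cauchy–Schwarz gives
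$$\Delta P\,\Delta\mathsf Y=x(\Delta G+\sqrt\gamma\Delta F)^2\le\frac{x}{1-sx}(\Delta G)^2+\frac\gamma s(\Delta F)^2 .$$
Moreover,
$$\frac{x}{1-sx}=\psi(\bar P)\le\psi(P^3)+C|P^1-P^3|+C|P^2-P^3|.$$

Take expectations, using the independence of $\Delta G$ and $P^3$, and $\mathbb E(\Delta G)^4=3t^4$. With (11) and (14), this gives
$$t^2-C\theta t\le t^2\big(\mathbb E\psi(P^3)+\gamma/s\big)+Ct^3\le t^2(1-\epsilon+C\theta+Ct).$$
Since $t=\sqrt\theta$, we get $\epsilon\le C\sqrt\theta$. This is false for small $\theta$. ∎

## Appendix D. Growth Above the Threshold

**Proof of Proposition 5.3.** Put $A=\eta H_k-I$. Let $V$ be the span of its eigenvectors with eigenvalue above $1+\eta\delta$, and let $W=D_kK^{1/2}V$. For $w=D_kK^{1/2}v$ with $v\in V$, we have $K^{1/2}w=H_kv\in V$. Hence $\dim W\ge c_0n$, and $\|K^{1/2}w\|_n\ge c\|w\|_n$ on $W$.

Let $\xi$ be the component of $\xi_k$ in $W$, and freeze all other noise. Call $\xi$ *slow* if $\|\xi\|_n\le2$ and the sum in the proposition is at most $\epsilon\tau^{-5}$. Since $\mathbb P(\|\xi\|_n>2)\le1/4$, it suffices to show that the slow set has measure at most $1/4$. Suppose it does not.

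For two slow values $\xi,\xi'$, put $\Delta_t=a_t-a_t'$. Then
$$\Delta_{k+1}=\eta\sigma K^{1/2}(\xi-\xi')\in V,\qquad\Delta_{t+1}=\eta K^{1/2}(p_t-p_t')-\Delta_t\quad(t>k).$$
Because $\ell'$ is bounded,
$$\|\Delta_t\|_n\le C\tau\qquad(k<t\le k+\tau). \tag{15}$$

*Choosing the pair.* Let $\theta>0$ be a small constant. For slow $\xi$, let $S$ be the set of rows with
$$\max_{k<t\le k+\tau}|p_{t,i}-p_{k,i}|>\theta/\tau.$$
By Cauchy–Schwarz and Markov's inequality, $|S|\le\epsilon'n/\tau^2$, where $\epsilon'=\epsilon/\theta^2$.

For given $S$ and $t$, (15) lets us divide the possible restrictions $z_t|_S$ into at most $(C\tau/\sigma^2)^{|S|}$ cells of $\|\cdot\|_n$-diameter $\sigma^2$. Label $\xi$ by $S$ and by its $\tau$ cells. Taking $C_1\ge1$, there are at most $\exp(C\sqrt{\epsilon'}\,n)$ labels.

For a small constant $c_1$, every $\|\cdot\|_n$-ball of radius $c_1$ in $W$ has Gaussian measure at most $e^{-c_0n}$. So if $\epsilon$ is small in terms of $\theta$, there are two slow values with the same label and $\|\xi-\xi'\|_n>c_1$. For this pair, $\|\Delta_{k+1}\|_n\ge c\sigma$.

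*Growth.* We have
$$\Delta_{t+1}-A\Delta_t=\eta K^{1/2}\big[p_t-p_t'-D_k(z_t-z_t')\big].$$
Off $S$, the bracket is entrywise at most $(B\theta/\tau)|z_t-z_t'|$, because $\omega$ is $B$-Lipschitz. On $S$, its norm is at most $\sigma^2$. So for small $\sigma$, and as long as $\|\Delta_t\|_n\ge c\sigma$,
$$\|\Delta_{t+1}-A\Delta_t\|_n\le C(\theta/\tau)\|\Delta_t\|_n.$$

Let $Q_t=\|A\Delta_t\|_n/\|\Delta_t\|_n$, so that $Q_{k+1}\ge1+\eta\delta$. Symmetry of $A$ gives $\|A^2\Delta_t\|_n\ge Q_t^2\|\Delta_t\|_n$. Therefore, while $Q_t\ge1$,
$$Q_{t+1}\ge Q_t-C\theta/\tau,\qquad\|\Delta_{t+1}\|_n\ge(Q_t-C\theta/\tau)\|\Delta_t\|_n.$$
Choose $\theta$ with $C\theta\le\eta\delta/4$. Induction gives $\|\Delta_{k+\tau}\|_n\ge c\sigma(1+\eta\delta/2)^{\tau-1}$. For large $C_1$, this contradicts (15). ∎

**Proof of Theorem 4.1.** We may assume $\lambda-\delta>\kappa+\gamma+\sqrt\gamma$. Events of probability $e^{-cn}$ per step contribute $O(1)$ to the expected counts, so we ignore them.

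(i) Take $\epsilon$ from Proposition 5.1 with $(\mu,\mu')=(\lambda-\delta,\lambda)$, and then $c$ from Theorem 5.2. By (5) and (6), the expected number of steps with $\|p_k-\phi(XX^*p_k)\|_n>c$ is at most $C(1+\sigma^2T)$. At every other step, Theorem 5.2 gives $\Lambda_\lambda(D_k)>1-\epsilon$. Proposition 5.1(b) then gives $N_k(\lambda-\delta)\ge3cn$, after decreasing $c$.

(ii) Proposition 5.1 with $(\mu,\mu')=(\lambda+\delta/2,\lambda+\delta)$ gives
$$N_k(\lambda+\delta)>2k+1\quad\Longrightarrow\quad N_k(\lambda+\delta/2)\ge c_0n \tag{16}$$
for some $c_0>0$. Let $\mathcal N$ count the steps $k<T$ at which $\mathcal E$ and the right side of (16) hold. Sum Proposition 5.3 over these steps. Each increment appears in at most $\tau$ of the sums, so (5) gives
$$\tfrac12\epsilon\tau^{-5}\,\mathbb E\mathcal N\le C\tau\big(1+\sigma^2(T+\tau)\big).$$
Since $\sigma^2\tau\le C$, this proves (ii). ∎

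**Proof of Theorem 4.2.** We now work in $\mathbb R^d$, with $a_0=u$, $z_k=Xa_k$ and $A_k=\eta X^*D_kX-I$. The horizon $T$ is fixed as $n\to\infty$. Earlier results are applied conditionally on $u$, on the high-probability event $\|u\|\le2R$.

*Step 1: positivity.* With high probability $\Phi(a_0)>0$. Then (1) gives $\langle\ell(Xa_k)\rangle>\|a_k\|^2/\eta$ for all $k$. In particular $\|a_k\|\le3\eta B$ on $\mathcal E$, if $\gamma\le1$.

The functions $h=\ell$ and $h=\ell''$ are Lipschitz. Symmetrization, the contraction principle and Gaussian concentration give, with high probability,
$$\sup_{\|a\|\le3\eta B}\big|\langle h(Xa)\rangle-\mathbb Eh(\|a\|g)\big|\le C(\ell,\eta)\sqrt\gamma .$$

If $x>0$ and $\mathbb E\ell(xg)\ge x^2/\eta$, then integration by parts and strict convexity give
$$x^2\,\mathbb E\ell''(xg)=\mathbb E[xg\,\ell'(xg)]>\mathbb E\ell(xg)\ge x^2/\eta.$$
So $\eta\,\mathbb E\ell''(xg)>1$, and this also holds at $x=0$. By compactness, there are $\gamma_0,c>0$ such that for $\gamma<\gamma_0$, with high probability,
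$$\eta\langle D_k\rangle-1\ge c\quad\text{for all }k. \tag{17}$$
Decrease $\gamma_0$ so that (3) holds.

*Step 2: supermultiplicativity.* For an interval $I$ of times, let $NC(I)$ be its set of noncrossing partitions. For bounded diagonal matrices $D_k$ independent of $X$, the moment formula for compound Wishart matrices (see Nica and Speicher, 2006) states that, in probability,
$$\frac1d\operatorname{tr}\prod_{k\in I}X^*D_kX=\sum_{\pi\in NC(I)}\ \prod_{b\in\pi}\gamma^{|b|-1}\Big\langle\prod_{k\in b}D_k\Big\rangle+o(1).$$
By Lemma B.2(d) it also holds for our $D_k$, since a change of bounded rank and bounded norm does not affect the limit.

Subtracting the identity from each factor changes only the weight of singletons. Thus $\frac1d\operatorname{tr}\prod_{k\in I}A_k=\mathcal M(I)+o(1)$, where
$$\mathcal M(I)=\sum_{\pi\in NC(I)}\prod_{b\in\pi}v_b,\qquad v_{\{k\}}=\eta\langle D_k\rangle-1,\qquad v_b=\eta^{|b|}\gamma^{|b|-1}\Big\langle\prod_{k\in b}D_k\Big\rangle\quad(|b|\ge2).$$
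Under (17), all these weights are positive. Split $[0,T)$ into consecutive intervals $I_j$, and keep only the partitions that respect the split. This gives
$$\mathcal M([0,T))\ge\prod_j\mathcal M(I_j). \tag{18}$$

*Step 3: an upper bound.* The Jacobian of $a_0\mapsto a_T$ is $A_{T-1}\cdots A_0$. Gaussian integration by parts gives
$$\mathbb E\big[\langle a_T,a_0\rangle\,\big|\,X\big]=R^2\,\mathbb E\Big[\frac1d\operatorname{tr}A_{T-1}\cdots A_0\,\Big|\,X\Big].$$
On $\mathcal E$, (1) gives $\|a_T\|\le C+\|a_0\|$. For fixed $T$, both the normalized trace and $\mathcal M$ are bounded on $\mathcal E$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal W}\,\mathcal M([0,T))\big]\le C+o(1) \tag{19}$$
for any event $\mathcal W\subset\mathcal E$ of probability $1-o(1)$. The constant $C$ does not depend on $T$.

*Step 4: counting.* Fix a small $\delta_0>0$. Call a step *bad* if $N_k(\lambda+\delta)>2k+1$, and let $\mathcal N$ count the bad steps. Split time into intervals of even length $\tau$. We may assume that $\tau$ divides $T$.

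Call an interval $I$ *regular* if $\sum_{k\in I}\|p_{k+1}-p_k\|_n^2\le\epsilon$ and $N_k(\lambda-\delta_0)\ge cn$ for some $k\in I$. By (5) and Theorem 4.1(i), the number $\mathcal N'$ of irregular intervals has mean bounded independently of $T$, for large $n$.

The quantity $\mathcal M(I)$ is Lipschitz in the vectors $D_k$. On a regular interval, replacing all of them by any one of them gives
$$\mathcal M(I)=\frac1d\operatorname{tr}A_k^\tau+O_\tau(\sqrt\epsilon)+o(1)\qquad\text{for each }k\in I.$$
Choose $\tau$ large and then $\epsilon$ small. Since $\tau$ is even, every eigenvalue contributes nonnegatively to this trace. With high probability, we obtain three bounds.

- Every regular interval has $\mathcal M(I)\ge e^{-2\eta\delta_0\tau}$.
- By (16), a regular interval containing a bad step has $\mathcal M(I)\ge(1+\eta\delta/4)^\tau$.
- By (17), every interval has $\mathcal M(I)\ge c^\tau$.

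Then (18) gives
$$\log\mathcal M([0,T))\ge\mathcal N\log(1+\eta\delta/4)-2\eta\delta_0T-C\tau\mathcal N'.$$
By Jensen's inequality and (19),
$$\limsup_{T\to\infty}\limsup_{n\to\infty}\frac{\mathbb E\mathcal N}{T}\le\frac{2\eta\delta_0}{\log(1+\eta\delta/4)}.$$
Letting $\delta_0\to0$ completes the proof. ∎
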